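# Instrumental Processes Using Feedback Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A valid instrument does not in general identify a causal effect. Instrumental variable methods, including those for stochastic processes, therefore add an assumption such as linearity, additive confounding, or monotonicity. We show that in continuous time a sufficiently strong instrument makes these assumptions unnecessary. One can reweight the observed trajectories so that the instrument acts as a feedback controller, holding the treatment on a prescribed path while the distribution of the confounder is unchanged. For nonlinear diffusions with nonadditive confounding, this identifies the entire interventional law under a rank-type condition. For bounded instruments, including binary ones, we determine exactly what is identified and obtain a necessary and sufficient condition for point identification. In a model with a binary instrument, the minimax rate for a dose-response value is that of nonparametric regression in dimension $(3+\sqrt5)/2$.

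## 1 Introduction

Instrumental variable (IV) analysis starts from three conditions: the instrument is exogenous, it moves the treatment, and it reaches the outcome only through the treatment. In general, these conditions only bound a causal effect (Balke and Pearl, 1997). A fourth is therefore added, such as additive confounding (Newey and Powell, 2003), a monotone response to the instrument (Imbens and Angrist, 1994), or a one-dimensional disturbance in one of the equations (Chernozhukov and Hansen, 2005; Imbens and Newey, 2009).

IV methods for stochastic processes have kept the fourth condition. Thams et al. (2024) treat linear time series. Mogensen (2023) uses an entire process as the instrument, identifies linear effects in time series and Hawkes processes, and asks for an extension to broader classes of continuous-time processes. The closest answer is that of Pennig et al. (2026), who study diffusions in which the confounder is added to the drift of the outcome. They derive moment equations, prove identification for Ornstein–Uhlenbeck processes, and propose an estimator for nonlinear drifts. Jiang et al. (2023) also use additivity, for point processes. In discrete time, Michael et al. (2024) restrict how the confounder affects compliance, while Chen and Zhang (2023) work with bounds.

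The moment equations of Mogensen and of Pennig et al. are *open-loop*, in that they multiply by a function of the instrument alone. We take a *closed-loop* approach and multiply by a weight which selects the trajectories where the instrument happened to counteract every deviation of the treatment from a target. This gives three results.

- In a diffusion model, the law of the whole outcome process under any continuous treatment path is identified (Theorem 6). The confounder may have any dimension, enter every coefficient nonlinearly, and reverse the sign of the instrument's effect.
- For a bounded instrument, each unit can follow the target up to some time. The joint law of this time and of the outcome until then is identified, and the outcome afterwards is unrestricted (Theorem 10).
- For a binary instrument, we find the minimax exponent for estimating a dose-response value. It is the same with and without confounding (Theorem 12).

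The price is a stronger form of relevance: the instrument must act on the drift of the treatment without delay, and strongly enough for each unit. Example 1 shows that such strength does not suffice for a classical instrument.

Several ingredients are old. Our weights are inverse probability weights for a dynamic regime (Robins, 1986; Murphy et al., 2001; Røysland, 2011), applied to the instrument. In a static model, Meixide and van der Laan (2025) study the treatment distributions implied by reweighting an instrument. Holding a variable fixed by feedback is the principle of the voltage clamp (Hodgkin et al., 1952), and control with an unknown sign goes back to Nussbaum (1983).

Section 2 contrasts the classical and the continuous-time problem. Section 3 introduces the models and the weights. Sections 4 and 5 contain the identification results, and Section 6 treats estimation. Proofs are in the appendices.

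## 2 Instrumental Variable Methods

Throughout, $I$ is the instrument, $A$ the treatment, and $B$ the outcome. We write $B^a$ for the outcome when the treatment is set to $a$. The failure in the first example is of a known kind (Kasy, 2011; Hoderlein et al., 2017).

**Example 1 (Classical IV).** Let $A=GI+V$, where $(G,V)$ has a smooth positive density $p$ on $(0,\infty)\times\mathbb R$. Let $I$ be standard Gaussian and $\xi$ uniform on $[0,1]$, with $I$, $\xi$, and $(G,V)$ independent. The instrument has full support and a linear, increasing effect for every unit.

Choose smooth, compactly supported functions $\chi\ge0$ on $\mathbb R$ and $k$ on $(0,\infty)$ with $\chi(0)=1$, $\int k=0$, and $\int\gamma k(\gamma)\,d\gamma\neq0$. For small $c$, put

$$B=\mathbf 1\{\xi\le\tfrac12+cD(A,G,V)\},\qquad D(\alpha,\gamma,v)=\frac{\chi(\alpha)\,k(\gamma)\,\chi((v-\alpha)/\gamma)}{p(\gamma,v)}.$$

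Given $I=z$ and $A=\alpha$, the density of $G$ is proportional to $p(\gamma,\alpha-\gamma z)$. The conditional mean of $D$ is therefore proportional to $\int k=0$, and the law of $(I,A,B)$ does not depend on $c$. However, $E(B^0)=\frac12+c\int\chi\int\gamma k(\gamma)\,d\gamma$ does.

**Example 2 (Continuous-time IV).** Let the same equation describe a rate,

$$\dot A_t=G_tI_t+V_t,\qquad A_0=0,$$

where $I$ flips between $-1$ and $1$ at the points of a Poisson process. The unobserved processes $U=(G,V)$ are bounded and independent of $I$, and $G_t\ge|V_t|$. The outcome is any function of $(A,U)$ which is continuous in $A$.

An experimenter could hold $A$ near zero without knowing $U$. She would divide time into short cells, set $I=-1$ on a cell if $A$ is positive at its start, and set $I=1$ otherwise. We cannot set $I$. In each cell, however, there is a positive probability, determined by the law of $I$, that the instrument does almost exactly what this rule asks. Keep the trajectories where this happens in every cell, and divide by the product of the probabilities. The resulting weight $w$ satisfies

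$$E(w\mid U)=1. \tag{1}$$

After weighting, all units are present in their original proportions, and all have $A\approx0$. The weighted law of $B$ thus approximates the law of $B^0$.

Equation (1) is the moment equation of this paper. When the direction of the instrument's effect is unknown and changes over time, the rule must also learn it from the trajectory. Continuous time allows this at an arbitrarily small cost.

## 3 Probabilistic Models

We observe $I$, $A$, and $B$ on $[0,T]$. The instrument is càdlàg with values in $\mathcal Z\subseteq\mathbb R^m$. The treatment and the outcome are continuous and vector-valued, with $A_t\in\mathbb R^d$. We write $\|\cdot\|$ for the supremum norm on paths.

Let $\mathcal I_t$ be generated by $I$ up to time $t$, including any history observed before time $0$, and let $\mathcal F_t=\mathcal I_t\vee\sigma(A_s,B_s:0\le s\le t)$. A random element $U$ of a standard Borel space, the *unit*, collects all confounders and noise on $[0,T]$. It also includes the baseline data, so $\mathcal F_0\subseteq\sigma(U)$. We always assume the following.

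- **Exogeneity.** $\mathcal I_T$ and $U$ are independent given $\mathcal I_0$, and $\mathcal F_t\subseteq\sigma(U)\vee\mathcal I_t$ for all $t$.
- **Support.** For all $s<t$, $z\in\mathcal Z$, and $\delta>0$, almost surely $P\big(\int_s^t|I_r-z|\,dr<\delta\mid\mathcal I_s\big)>0$.

The support condition holds for an irreducible Markov chain on a finite set $\mathcal Z$. It holds with $\mathcal Z=\mathbb R^m$ for a nondegenerate Ornstein–Uhlenbeck process. A quantity is *identified* if it is the same in all models of the class under consideration that have the given law of $(I,A,B)$.

### 3.1 Diffusions

In the *diffusion model*, $\mathcal Z=\mathbb R^m$, $X_t=(A_t,B_t,H_t)$, and

$$dA_t=f(X_t,I_t)\,dt+\sigma(X_t)\,dW_t,\qquad dB_t=g(X_t)\,dt+\varsigma(X_t)\,dW_t. \tag{2}$$

The confounder $H$ is an unobserved càdlàg process of any finite dimension. The process $W$ is a multivariate Brownian motion for the filtration $\mathcal H_t$ generated by $\mathcal F_0$ and $(I,H,W)$. The unit consists of the baseline data, $H$, and $W$. The confounder need not be Markov, and it may depend on the noise that drives $A$ and $B$.

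Write $x=(\alpha,\beta,h)$ for a state. The four coefficients are unknown and continuous. They are Lipschitz in $(\alpha,\beta)$, uniformly for $(h,z)$ in bounded sets, and $f$ is Lipschitz in $z$, uniformly for $x$ in bounded sets.

### 3.2 Interventional Laws

For a continuous path $a$, let $B^a$ be the solution of

$$dB^a_t=g(a_t,B^a_t,H_t)\,dt+\varsigma(a_t,B^a_t,H_t)\,dW_t,\qquad B^a_0=B_0.$$

It is a function of $U$, and its law is our estimand.

This estimand extends the normalized parameter of Mogensen (2023). Suppose $g(x)=\Phi_{BA}\alpha-(\mathrm{Id}-\Phi_{BB})\beta+h$, where $\Phi_{BB}$ has spectral radius less than one. Suppose also that $\varsigma$ is constant, $B_0$ is integrable, and $H$ is stationary with mean zero. For constant $a$, the mean $E(B^a_t)$ then tends to $(\mathrm{Id}-\Phi_{BB})^{-1}\Phi_{BA}a$ as the horizon grows.

### 3.3 Feedback Weights

**Definition 3 (Feedback weight).** Let $0=t_0<t_1<\dots<t_K=T$ be a grid. A *feedback weight* is a product $w=w_1\cdots w_K$, where $w_k\ge0$ is $\mathcal F_{t_{k-1}}\vee\mathcal I_{t_k}$-measurable and $E(w_k\mid\mathcal F_{t_{k-1}})=1$. We write $Q$ for the measure $w\,dP$.

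This definition involves only the observed law.

**Lemma 4.** *Every feedback weight satisfies (1), so $U$ has the same law under $Q$ and $P$. In the diffusion model, $W$ remains an $(\mathcal H_t)$-Brownian motion under $Q$.*

A *rule* assigns to the cell $(t_{k-1},t_k]$ an $\mathcal F_{t_{k-1}}$-measurable command $J_k$, taken from a finite subset of $\mathcal Z$. Given a tolerance $\delta>0$, let $E_k(z)$ be the event that the average of $|I_t-z|$ over the cell is less than $\delta$. The factors

$$w_k=\sum_z\mathbf 1\{J_k=z\}\,\frac{\mathbf 1_{E_k(z)}}{P(E_k(z)\mid\mathcal I_{t_{k-1}})}$$

define a feedback weight. If $J_t$ is the command in force at time $t$, then

$$\int_0^T|I_t-J_t|\,dt\le\delta T\quad\text{on }\{w>0\}. \tag{3}$$

## 4 Instrumental Processes

We now consider the diffusion model. The following condition says that large values of the instrument can push the treatment quickly into any half-space.

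**Definition 5 (Instrumental process).** The instrument is *relevant* at a state $x$ if, for every unit vector $p\in\mathbb R^d$, there are $\theta\in\mathbb Q^m$, $\gamma>0$, and a neighborhood $\mathcal N$ of $x$ such that

$$\inf_{x'\in\mathcal N}\big\{\langle p,f(x',\lambda\theta)\rangle-\gamma|f(x',\lambda\theta)|\big\}\to\infty\quad\text{as }\lambda\to\infty.$$

We call $I$ an *instrumental process* if there is a Borel set $\mathcal O$, with $P(H_t\in\mathcal O)=1$ for each fixed $t$, such that the instrument is relevant at every $(\alpha,\beta,h)$ with $h\in\mathcal O$.

**Theorem 6.** *Let $I$ be an instrumental process and $a$ a continuous path. There are feedback weights $w^{(n)}$ such that*

$$E\Big[w^{(n)}\min\Big\{1,\int_0^T|A_t-a_t|^2dt\Big\}\Big]\to0. \tag{4}$$

*In any diffusion model, every sequence of feedback weights satisfying (4) also satisfies*

$$E\big[\psi(B^a)\big]=\lim_{n\to\infty}E\big[w^{(n)}\psi(B)\big] \tag{5}$$

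*for all bounded continuous functions $\psi$ on path space. Consequently, the law of $B^a$ is identified.*

Condition (4) is a property of the observed law. Identification therefore holds among all diffusion models, whether or not the competing models satisfy Definition 5.

**Example 7 (Rank condition).** Let $f(x,z)=b(x)+G(x)z$. The instrument is relevant at $x$ if and only if $G(x)$ has full row rank. Indeed, full rank gives a rational $\theta$ with $\langle p,G(x)\theta\rangle>0$, and any small $\gamma$ then works by continuity. If $p^\top G(x)=0$, no $\theta$ works.

This is a statewise analogue of the rank condition on the integrated covariance $C_{AI}$ in Mogensen (2023). It can hold when that matrix is zero. Take the stationary solution of

$$dA_t=(H_tI_t-A_t)\,dt+dW_t,$$

where $H$ and $I$ are centered Ornstein–Uhlenbeck processes, and $H,I,W$ are independent. The treatment is uncorrelated with every square-integrable function of the instrument path. Theorem 6 nevertheless applies, with $\mathcal O=\mathbb R\setminus\{0\}$, whatever the outcome equation is.

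**Example 8 (Insufficient relevance).** Let $A_0=B_0=0$, $dA_t=F(I_t)\,dt+dW_t$, $H=W$, and $\varsigma=0$. Then $A_t-H_t$ stays in the closed convex hull $\mathcal C$ of $\{0\}\cup T F(\mathbb R^m)$. The drifts $g=0$ and $g(x)=\operatorname{dist}(\alpha-h,\mathcal C)$ give the same observed law. If $\mathcal C\ne\mathbb R^d$, they give different values of $E(B^a_T)$. This happens when $F$ is bounded, or linear of rank less than $d$.

## 5 Bounded Instruments

Let $\mathcal Z$ now be compact, for instance binary. We allow general path dependence,

$$A_t=V_t(U)+\int_0^tf_s(A,I_s,U)\,ds,\qquad B=\Gamma(A,U). \tag{6}$$

All maps are jointly measurable, and the following holds for each unit $u$.

- The path $V(u)$ is continuous.
- The drift $f_t(\alpha,z,u)$ is continuous in $z$. For some measurable $L=L(u)<\infty$, we have $|f_t(0,z,u)|\le L$ and $|f_t(\alpha,z,u)-f_t(\alpha',z,u)|\le L\sup_{s\le t}|\alpha_s-\alpha'_s|$.
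- The map $\Gamma(\cdot,u)$ is continuous between spaces of continuous paths, and $\Gamma_t(\alpha,u)$ depends only on $\alpha$ up to time $t$.

The drift is only measurable in time. Feedback from $B$ to $A$ is absorbed in its dependence on the past of $A$ and on $U$. The target $a$ is continuous and $\mathcal F_0$-measurable with $a_0=A_0$, and $B^a=\Gamma(a,U)$.

**Definition 9 (Compliance time).** The *compliance time* $\tau$ is the largest $t\le T$ such that $a-V$ is absolutely continuous on $[0,t]$ and

$$\frac{d}{ds}(a_s-V_s)\in\operatorname{conv}\{f_s(a,z,U):z\in\mathcal Z\}\quad\text{for almost every }s\le t.$$

Appendix C shows that $\tau$ is well defined. The convex hull is familiar from the relaxation of control systems (Aubin and Cellina, 1984). It describes what a controller who knows $U$ can achieve by rapid switching. The proof of the next theorem achieves the same without knowing $U$, $V$, or $f$.

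**Theorem 10.** *In model (6), the following holds.*

1. *The joint law of $(\tau,B^a_{\cdot\wedge\tau})$ is identified.*
2. *Let $\tau'$ be a random time and $B'$ a continuous process such that $(\tau',B'_{\cdot\wedge\tau'})$ has this law. Then there is a model with the same observed law in which $B^a$ is distributed as $B'$.*

*In particular, the law of $B^a$ is identified if and only if $\tau=T$ almost surely, and the observed law determines whether this is so.*

**Example 11 (Binary instrument).** Let $d=1$, $\mathcal Z=\{0,1\}$, and $V_t=A_0$. A unit complies as long as $\dot a_t$ lies between the two velocities that the instrument can produce. Their order may differ between units and may change arbitrarily often within a unit. Theorem 10 identifies the proportion of units with $\tau=T$ and, if it is positive, the law of $B^a$ among them. Unlike the complier effect of Imbens and Angrist (1994), this needs no monotonicity.

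## 6 Estimation

Empirical weighted means give estimators, but accurate steering requires large weights. We determine the resulting rate when the outcome depends on the current dose.

Let $T=1$ and $I_0=1$, and let $I$ flip between $\pm1$ at the points of a unit-rate Poisson process. For $\nu\in(0,1]$, let $\mathcal M_\nu$ consist of all models satisfying exogeneity in which

$$A_t=S\int_0^tI_sv_s\,ds,\qquad Y=\Gamma(A_1,U),$$

subject to two conditions.

- The sign $S\in\{-1,1\}$ is a function of $U$. The speed satisfies $v_t\in[1,2]$, and $|v_t-v_s|\le|t-s|$ whenever $I_t=I_s$. It may otherwise depend on $U$ and on the past in any way.
- The scalar outcome satisfies $|\Gamma(\alpha,u)-\Gamma(\alpha',u)|\le|\alpha-\alpha'|^\nu$ and $E[\Gamma(0,U)^2]\le2$.

We estimate $\mu=E[\Gamma(0,U)]$ from $n$ independent copies of $(I,A,Y)$. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 12.** *As $n\to\infty$,*

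$$\inf_{\hat\mu}\ \sup_{\mathcal M_\nu}E|\hat\mu-\mu|=n^{-\nu/(2\nu+\varphi^2)+o(1)}.$$

*A feedback-weighted mean has risk at most $n^{-\nu/(2\nu+\varphi^2)}$ times a power of $\log n$. The lower bound holds already in a submodel where $A$ is a known function of $I$, so that there is no confounding.*

The golden ratio enters as it does in the secant method. When a flip is timed, the speed that will follow is known only from the previous run with that instrument value. Successive errors therefore obey $h_{j+1}\asymp h_jh_{j-1}$. Timing a flip to precision $h$ has probability of order $h$, so reaching precision $\varepsilon$ has probability about $\varepsilon^{1+1/\varphi+1/\varphi^2+\cdots}=\varepsilon^{\varphi^2}$.

For outcomes that are merely Lipschitz in the whole path, no polynomial rate is possible, even without confounding. If $\dot A=I$, then $\|A\|\le\varepsilon$ requires at least $1/(2\varepsilon)-1$ flips. This has probability smaller than any power of $\varepsilon$, and the two-point argument of Appendix D.3 applies with the perturbation $(\varepsilon-\|A\|)_+$.

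## 7 Conclusion

An instrumental process carries more information than its covariances with the treatment and the outcome. Because it varies after the treatment has begun to respond, reweighting can turn it into a controller. This identifies interventional laws without additivity, monotonicity, or a bound on the dimension of the confounder.

The method has limits that the linear methods do not share. It requires finely observed trajectories and an instrument that acts directly on the drift. With an affine drift, it needs at least as many instruments as treatments, whereas Pennig et al. (2026) can use fewer in linear models. The constants in Theorem 12 are very large, and we have not tried to reduce them. Instruments acting through unobserved mediators, and treatments that are point processes, are not covered here.

## Appendix A. Feedback Weights

*Proof of Lemma 4.* Put $\mathcal G_t=\sigma(U)\vee\mathcal I_t$. By exogeneity, $\mathcal I_T$ and $\mathcal G_t$ are independent given $\mathcal I_t$. They remain so given any $\sigma$-field between $\mathcal I_t$ and $\mathcal G_t$. For $t\in[t_{k-1},t_k]$, this gives

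$$E(w_k\mid\mathcal G_t)=E(w_k\mid\mathcal F_{t_{k-1}}\vee\mathcal I_t),$$

which equals one at $t=t_{k-1}$. Conditioning backwards through the grid, we obtain

$$Z_t:=E(w\mid\mathcal G_t)=w_1\cdots w_{k-1}\,E(w_k\mid\mathcal F_{t_{k-1}}\vee\mathcal I_t).$$

Thus $Z_0=1$, which proves (1), and $Z_t$ is $\mathcal F_t$-measurable.

In the diffusion model, let $\xi$ be bounded and $\mathcal H_t$-measurable, and let $\xi'$ be a bounded function of the increments of $W$ after $t$. Both are $\mathcal G_t$-measurable, and $\mathcal F_t\subseteq\mathcal H_t$. Hence

$$E(w\xi\xi')=E(Z_t\xi\xi')=E(Z_t\xi)E(\xi')=E(w\xi)E(\xi'),$$

so $W$ is a Brownian motion under $Q$. ∎

## Appendix B. Diffusions

Since $Q\ll P$, the equations for $A$, $B$, and $B^a$ hold under $Q$ with the same stochastic integrals. Constants $C_M$ and $c_M$ below depend only on $M$, the coefficients, $a$, and $T$. In particular, they do not depend on the weight.

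**Lemma 13.** *For every feedback weight, every random time $\zeta\le T$, and all $M,\varepsilon,\eta>0$,*

$$Q\Big(\sup_{t\le\zeta}|B_t-B^a_t|>\eta,\ \int_0^\zeta|A_t-a_t|^2dt<\varepsilon,\ \|H\|\le M\Big)\le C_M\varepsilon/\eta^2.$$

*Proof.* Let $\zeta'$ be the first time that $|H_t|>M$ or $\int_0^t|A_s-a_s|^2ds\ge\varepsilon$, truncated at $T$. Put $y(t)=E_Q\sup_{s\le t\wedge\zeta'}|B_s-B_s^a|^2$. The Lipschitz conditions, Doob's inequality, and the Itô isometry give

$$y(t)\le C_M\varepsilon+C_M\int_0^ty(s)\,ds.$$

After the usual localization, Gronwall's inequality yields $y(T)\le C_M\varepsilon$. On the event in the lemma we have $\zeta\le\zeta'$, so Chebyshev's inequality applies. ∎

*Proof of Theorem 6.* Suppose first that (4) holds, and let $Q_n$ be the weighted measures. By Lemmas 4 and 13,

$$\limsup_nQ_n(\|B-B^a\|>\eta)\le P(\|H\|>M)+C_M\varepsilon/\eta^2.$$

Letting $\varepsilon\to0$ and then $M\to\infty$ shows that the left side is zero. The law of $B^a$ is the same under $Q_n$ and $P$, which proves (5). Any other model with the same observed law has the same feedback weights and the same sequences satisfying (4). It remains to construct one such sequence.

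Fix $M$ and $\varepsilon\in(0,1/10)$. Let $\zeta$ be the first time that one of $|A_t|,|B_t|,|H_t|$ exceeds $M$, truncated at $T$. Enumerate $\mathbb Q^m$ as $\theta_1,\theta_2,\dots$.

**The rule.** We use a direct search in the spirit of Hooke and Jeeves (1961), with parameters $N,q,\ell,\lambda,\delta$. At each time $s_i=iT/N$, $0\le i<N$, a *phase* of length $\ell<T/N$ begins. During this phase, write $\rho_t=|A_t-a_{s_i}|$.

The phase consists of $q^3$ *cycles*, each of $q$ *trials*, and every trial has length $\ell q^{-4}$. The grid has mesh at most $\delta$ and contains the endpoints of all trials. The tolerance is also $\delta$.

Suppose the $j$th trial of a cycle starts at time $b$. It is *active*, with command $\lambda\theta_j$, until it ends or until the first grid time at which

$$|A_t-A_b|\ge q^{-2}\qquad\text{or}\qquad\rho_t\ge\rho_b+q^{-4}. \tag{7}$$

Whenever no trial is active, the command is $0$.

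**The disturbance.** Define $R$ by

$$A_t=A_0+\int_0^t\mathbf 1_{\mathrm{active}}(s)f(X_s,J_s)\,ds+R_t.$$

It is the sum of three terms: the integral of $f(X_s,0)$ over inactive times, the stochastic integral in (2), and $\int[f(X_s,I_s)-f(X_s,J_s)]\,ds$. Up to time $\zeta$, the first two have bounded integrands, and the last is at most $C_M\delta$ by (3). By the Burkholder–Davis–Gundy inequality, the oscillation of $(R,B)$, stopped at $\zeta$, over a fixed interval of length $t$ satisfies

$$E_Q(\mathrm{osc}^4)\le C_M(t^2+\delta^4), \tag{8}$$

whatever the parameters are.

**Choice of parameters.** We choose them in the following order. The probability bounds hold for all sufficiently small $\delta$, and oscillations are taken before $\zeta$.

(a) By (8) and a union bound, choose $N$ so that $a$ and, with $Q$-probability at least $1-\varepsilon$, also $R$ oscillate by at most $\varepsilon$ on every $[s_i,s_{i+1}]$.

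(b) Choose a compact $\mathcal O'\subseteq\mathcal O$ which contains all $H_{s_i}$ with probability at least $1-\varepsilon$. Let $\mathcal K=\{|\alpha|\le M,\ |\beta|\le M,\ h\in\mathcal O'\}$. The condition in Definition 5 persists, with $\gamma/2$ in place of $\gamma$, when $p$ moves by at most $\gamma/2$. A finite cover of the product of $\mathcal K$ and the unit sphere therefore gives $q_0$, $\gamma\in(0,1]$, $\kappa>0$, and $v(\lambda)\to\infty$ with the following property. For every $x\in\mathcal K$ and unit vector $p$, some $j\le q_0$ satisfies

$$\langle p,f(x',\lambda\theta_j)\rangle\ge\gamma|f(x',\lambda\theta_j)|+v(\lambda)\quad\text{whenever }|x'-x|\le\kappa. \tag{9}$$

(c) Choose an integer $q>\max\{q_0,\ 4/\kappa,\ 16/(\gamma\varepsilon),\ 4(M+\|a\|)/\gamma\}$.

(d) Choose $\ell\le\varepsilon$ so that, with $Q$-probability at least $1-\varepsilon$, in every phase $R$ oscillates by at most $q^{-4}/4$ and $(B,H)$ by at most $\kappa/2$. This uses (8), the right-continuity of $H$, and the fact that the law of $H$ does not depend on the weight.

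(e) Choose $\lambda$ with $v(\lambda)\ell q^{-4}\ge1$. Finally, choose $\delta$ small enough for (a) and (d), and so that $\delta|f(x,\lambda\theta_j)|\le q^{-4}/4$ for $j\le q$ and $|\alpha|,|\beta|,|h|\le M$.

The events in (a), (b), and (d) hold together with $Q$-probability at least $1-3\varepsilon$. We argue on their intersection, up to time $\zeta$.

**One cycle.** After the last grid time of a trial at which it is kept active, $A$ moves by at most $q^{-4}/2$ in the rest of that trial. In any trial, $A$ therefore moves by at most $2q^{-2}$ and $\rho$ rises by at most $2q^{-4}$. In any cycle, the corresponding bounds are $2/q$ and $2q^{-3}$.

Suppose a cycle begins at $A=y$ with $\rho\ge\varepsilon$. Apply (9) with $x=(y,B_{s_i},H_{s_i})$ and $p=(a_{s_i}-y)/|a_{s_i}-y|$. Throughout the cycle, $|X_t-x|\le\kappa$. On the ball of radius $2/q$ around $y$, the gradient of the distance to $a_{s_i}$ is within $4/(q\varepsilon)\le\gamma/2$ of $-p$.

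Consider the trial $j$ provided by (9). Let it start at $b$, and put $F_t=\int_b^t\mathbf 1_{\mathrm{active}}|f(X_s,\lambda\theta_j)|\,ds$. During this trial,

$$\rho_t-\rho_b\le-\langle p,A_t-A_b\rangle+\frac\gamma2|A_t-A_b|\le-\frac\gamma2F_t+\frac{q^{-4}}2.$$

The second condition in (7) is thus never met. If the first is met, then $F_t\ge\frac34q^{-2}$. If neither is met, the trial is active throughout, and at its end $F_t\ge v(\lambda)\ell q^{-4}\ge1$. In both cases, over the whole cycle $\rho$ falls by at least

$$\tfrac38\gamma q^{-2}-2q^{-3}\ge\tfrac14\gamma q^{-2}.$$

**All phases.** There are $q^3$ cycles, and $\gamma q/4>M+\|a\|\ge\rho_{s_i}$. In a completed phase, some cycle must therefore begin with $\rho<\varepsilon$. From then on, every cycle ends with $\rho\le\varepsilon+2q^{-3}$. Hence $\rho\le2\varepsilon$ at the end of the phase, and $\rho\le\max\{\rho_{s_i},\varepsilon\}+\varepsilon$ throughout it.

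Between phases only $R$ moves the treatment, so (a) gives $|A_t-a_t|\le4\varepsilon$ there. In every phase after the first, it follows that $|A_t-a_t|\le6\varepsilon$. Since the first phase has length at most $\varepsilon$, we obtain

$$\sup_{t\le\zeta}|A_t|\le|A_0|+2\|a\|+6\varepsilon,\qquad\int_0^\zeta|A_t-a_t|^2dt<c_M\varepsilon. \tag{10}$$

**Removing the localization.** The event

$$\Omega_M=\{|A_0|+2\|a\|\le M-1,\ \|B^a\|\le M-1,\ \|H\|\le M\}$$

depends only on $U$, and $P(\Omega_M)\to1$. Suppose that $\Omega_M$ and (10) hold. By Lemma 13 with $\eta=1/2$, outside an event of $Q$-probability $C_M\varepsilon$, both $|A|$ and $|B|$ stay below $M-1/3$ up to time $\zeta$. As they are continuous, this forces $\zeta=T$. Therefore

$$Q\Big(\int_0^T|A_t-a_t|^2dt\ge c_M\varepsilon\Big)\le P(\Omega_M^c)+(3+C_M)\varepsilon.$$

Taking $M=n$ and then $\varepsilon$ sufficiently small gives (4). ∎

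## Appendix C. Bounded Instruments

Fix a unit and suppress it from the notation. For a continuous path $\alpha$, define

$$\Delta_t(\alpha)=\sup_{\substack{|p|=1\\0\le s\le s'\le t}}\Big\{\big\langle p,(\alpha-V)_{s'}-(\alpha-V)_s\big\rangle-\int_s^{s'}\max_{z\in\mathcal Z}\langle p,f_r(\alpha,z)\rangle\,dr\Big\}.$$

This is nonnegative, continuous and nondecreasing in $t$, and measurable in the unit. Moreover,

$$\Delta_t(A)=0,\qquad|\Delta_t(\alpha)-\Delta_t(\alpha')|\le(2+LT)\sup_{s\le t}|\alpha_s-\alpha'_s|. \tag{11}$$

The condition in Definition 9 implies $\Delta_t(a)=0$ by integration. Conversely, if $\Delta_t(a)=0$, then $a-V$ is Lipschitz on $[0,t]$. Differentiating for a countable dense set of $p$ places its derivative in the compact convex hull almost everywhere. Thus $\tau=\max\{t\le T:\Delta_t(a)=0\}$ is well defined and measurable.

**The rule.** Let $z_1,z_2,\dots$ be dense in $\mathcal Z$, with repetitions allowed, and put $e=A-a$. Divide $[0,T]$ into blocks of length $\delta$, and each block into $K^2$ equal cells. In the first $K$ cells $P_1,\dots,P_K$ of a block, command $z_1,\dots,z_K$. Let $\hat v_j$ be the increment of $e$ over $P_j$, divided by the length $|P_j|$. In the rest of the block, command the first $z_j$ that minimizes $\langle e_b,\hat v_j\rangle$, where $b$ is the start of the block. Let $w_{K,\delta}$ be the weight of this rule with tolerance $\delta$.

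**Lemma 14.** *There are functions $\eta_{K,\delta}(U)$, with $\lim_{K\to\infty}\limsup_{\delta\to0}\eta_{K,\delta}=0$ for every unit, such that $\sup_{t\le\tau}|e_t|\le\eta_{K,\delta}(U)$ on $\{w_{K,\delta}>0\}$.*

*Proof.* Constants $C$ depend only on the unit. Put $v_t(z)=f_t(a,z)-\frac d{dt}(a_t-V_t)$ on $[0,\tau]$ and $v_t=0$ elsewhere. For almost every $t$, we have $|v_t|\le C$ and $0\in\operatorname{conv}v_t(\mathcal Z)$. With $e^*_t=\sup_{s\le t}|e_s|$,

$$|\dot e_t-v_t(I_t)|\le Le_t^*\quad\text{on }[0,\tau].$$

By Gronwall's inequality, $|e_t|$ and $|\dot e_t|$ are at most $C$ there.

Define three error terms,

$$\iota_t=|v_t(I_t)-v_t(J_t)|,\qquad\kappa_t=\max_z\min_{j\le K}|v_t(z)-v_t(z_j)|,$$

$$o_t=\max_{j\le K}\frac1{|P_j|}\int_{P_j}\big(|v_s(z_j)-v_t(z_j)|+\iota_s\big)\,ds,$$

where the cells $P_j$ belong to the block containing $t$.

Let this block lie in $[0,\tau]$, and let $t$ come after $P_K$. Then $|\hat v_j-v_t(z_j)|\le o_t+Le_t^*$ for all $j$. Since $0\in\operatorname{conv}v_t(\mathcal Z)$, some $j\le K$ has $\langle e_b,v_t(z_j)\rangle\le|e_b|\kappa_t$. The chosen command therefore satisfies

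$$\langle e_b,v_t(J_t)\rangle\le|e_b|(\kappa_t+2o_t+2Le^*_t).$$

As $|e_t-e_b|\le C\delta$, it follows that

$$\langle e_t,\dot e_t\rangle\le3L(e_t^*)^2+C(\delta+\iota_t+\kappa_t+o_t).$$

The remaining times in $[0,\tau]$ have total length at most $T/K+\delta$, and $\langle e_t,\dot e_t\rangle\le C$ at those times. Gronwall's inequality gives

$$(e_\tau^*)^2\le C\Big(\frac1K+\delta+\int_0^T(\iota_t+\kappa_t+o_t)\,dt\Big).$$

Let $\omega_t$ be the modulus of continuity of $v_t$ on $\mathcal Z$. By (3), the set where $|I_t-J_t|>\sqrt\delta$ has measure at most $T\sqrt\delta$. Hence

$$\int\iota_t\,dt\le\int\omega_t(\sqrt\delta)\,dt+C\sqrt\delta.$$

Since $|P_j|=\delta/K^2$, Fubini's theorem gives

$$\int o_t\,dt\le K^2\int\iota_t\,dt+2K^2\sum_{j\le K}\sup_{|s|\le\delta}\int_{\mathbb R}|v_{t+s}(z_j)-v_t(z_j)|\,dt.$$

Together, these bound both integrals by functions of the unit alone. For fixed $K$, the bounds vanish as $\delta\to0$, by dominated convergence and the continuity of translation in $L^1$. Finally, $\int\kappa_t\,dt\to0$ as $K\to\infty$, again by dominated convergence. ∎

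*Proof of Theorem 10.* For $r>0$, define

$$\tau_r=\inf\{t:|e_t|\ge r\}\wedge T,\qquad\bar\tau_r=\max\{t\le T:\Delta_t(a)\le(2+LT)r\}.$$

The first time is observed. The second is a function of $U$ and decreases to $\tau$ as $r\to0$. By (11), $\tau_r\le\bar\tau_r$.

On the event $\{w_{K,\delta}>0,\ \eta_{K,\delta}<r\}$, Lemma 14 gives $\tau\le\tau_r$. Up to time $\tau_r$, the outcome agrees with $\Gamma(a+e_{\cdot\wedge\tau_r})$. On this event, $|\tau_r-\tau|+\|B_{\cdot\wedge\tau_r}-B^a_{\cdot\wedge\tau}\|$ is therefore at most

$$d_r(U)=\bar\tau_r-\tau+\sup_{\|\alpha-a\|\le r}\|\Gamma(\alpha)-B^a\|+\sup_{\tau\le t\le\bar\tau_r}|B^a_t-B^a_\tau|,$$

which tends to zero with $r$. If $\psi$ is $1$-Lipschitz and bounded by one, then (1) gives

$$\Big|E\big[w_{K,\delta}\,\psi(\tau_r,B_{\cdot\wedge\tau_r})\big]-E\big[\psi(\tau,B^a_{\cdot\wedge\tau})\big]\Big|\le2P(\eta_{K,\delta}\ge r)+E\min\{2,d_r\}.$$

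The right side vanishes as $\delta\to0$, $K\to\infty$, and $r\to0$, in this order. The first expectation depends only on the observed law, which proves part 1.

For part 2, add an independent uniform variable to $U$. Use it to draw $\tilde B$ from the conditional law of $B'$ given $(\tau',B'_{\cdot\wedge\tau'})$, evaluated at $(\tau,B^a_{\cdot\wedge\tau})$. Then $\tilde B$ is distributed as $B'$ and, after a change on a null set, equals $B^a$ on $[0,\tau]$. Keep $V$ and $f$. Let $\tilde\Gamma_t=\Gamma_t$ for $t\le\tau$, and

$$\tilde\Gamma_t(\alpha)=\Gamma_t(\alpha)+\min\Big\{1,\frac{\Delta_t(\alpha)}{\Delta_t(a)}\Big\}(\tilde B_t-B^a_t)\quad\text{for }t>\tau.$$

This depends only on $\alpha$ up to time $t$. The added term is small near $\tau$, uniformly in $\alpha$. Away from $\tau$, it is continuous in $t$ and Lipschitz in $\alpha$ by (11). Thus $\tilde\Gamma$ is admissible. We have $\tilde\Gamma(A)=\Gamma(A)$ and $\tilde\Gamma(a)=\tilde B$, as required.

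If $\tau=T$ almost surely, part 1 identifies the law of $B^a$. Otherwise, part 2 applies to $B'_t=B^a_t+c(t-\tau)_+$ for every vector $c$. The laws of these processes do not form a tight family, so they are not all equal. ∎

## Appendix D. Estimation

A *run* is an interval between consecutive flips of $I$. We use $\varphi^{-1}+\varphi^{-2}=1$ and $\sum_{j\ge0}\varphi^{-j}=\varphi^2=2+\varphi^{-1}$.

### D.1 Upper Bound

**Lemma 15.** *There is a constant $C$ such that, for all small $\varepsilon$, a single feedback weight satisfies $w\le C(\log\frac1\varepsilon)^C\varepsilon^{-\varphi^2}$ and $|A_1|\le20\varepsilon$ on $\{w>0\}$, in every model of $\mathcal M_\nu$.*

*Proof.* The sign $S$ is revealed by any initial piece of $A$, and the procedure below does nothing in the first cell. Replacing $A$ by $SA$, we may take $S=1$.

Put $h_j=\kappa^{\varphi^j}/400$, where $\kappa\in(25^{-\varphi},25^{-1}]$ and $k\ge1$ are chosen so that $h_{k+1}=\varepsilon$. Then $k=O(\log\log\frac1\varepsilon)$, and

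$$h_{j+1}=400h_jh_{j-1}\le h_j/25\qquad(j\ge1).$$

Use a grid of mesh at most $\varepsilon$. To *request a flip with precision $h$* at a grid time $t$ means that the next flip is drawn uniformly from $(t,t+h]$. No other flips occur, and no new request is made while one is pending. Given the past, this prescribes a law for the flips in each cell, and we let the factor of that cell be its density with respect to the Poisson law. The product is a feedback weight. All windows below end before time $1$, so on its support $w$ equals $\exp(1)$ divided by the product of the precisions.

**Initial stage.** Put $\eta=h_1/10$. In each run, request a flip with precision $\eta$ at the first grid time with $I_tA_t\ge\eta$. Then $|A_t|\le5\eta$, and each run has length between $\eta/2$ and $8\eta$. Stop at the first flip that leaves remaining time $s_0\le20h_1$, and call it flip $0$. At this flip, $s_0\ge19h_1$ and $|A|\le h_1/2$. Since $\eta$ is bounded below, this stage contributes a bounded factor to $w$.

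**Later stages.** For $j=1,\dots,k$, consider the run after flip $j-1$. Let $z$ be the value of $I$ in this run, and let $u$ be the speed just before flip $j-1$. Write $s=1-t$ and

$$m_t=zA_t-su.$$

This function increases at a rate between $2$ and $4$. Request flip $j$ with precision $h_{j+1}$ at the first grid time with $m_t\ge-19h_{j+1}$. Let $s_j$ be the remaining time at that flip. After flip $k$, make no further requests.

We prove by induction that:

- (i) $m<-19h_{j+1}$ at the start of the run;
- (ii) $m_t\ge10h_j-4s$ during the run;
- (iii) $s_j\le20h_j$.

For $j=1$, the run starts with $m\le h_1/2-s_0\le-18h_1$. During the run, $m_t\ge s_0-h_1/2-3s$, and $s_1\le s_0$. All three claims follow.

Assume them for $j$. By (ii), the request comes no later than the first grid time with $s\le\frac52h_j$. Hence $s_j\ge\frac52h_j-2h_{j+1}\ge h_j$. By (i) and the bound on the rate, $m\in[-19h_{j+1},-11h_{j+1}]$ at flip $j$.

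In the following run, the speed differs from $u$ by at most $s_{j-1}$. The quantity $-zA_t+su$ therefore changes by at most $s_js_{j-1}\le400h_jh_{j-1}=h_{j+1}$, so

$$10h_{j+1}\le-zA_t+su\le20h_{j+1}. \tag{12}$$

The function $m$ of this new run is the middle expression minus $s$ times a sum of two speeds. It lies between $10h_{j+1}-4s$ and $20h_{j+1}-2s$. The lower bound is (ii) for $j+1$. The upper bound gives (iii), and it gives (i) because $s_j\ge25h_{j+1}$.

With $j=k$ and $t=1$, (12) gives $|A_1|\le20\varepsilon$. Finally,

$$\prod_{j=2}^{k+1}h_j^{-1}\le400^k(400\varepsilon)^{-\varphi^2},$$

which proves the bound on $w$. ∎

### D.2 Lower Bound

**Lemma 16.** *There is an admissible treatment process, depending only on $I$, for which $P(|A_1|\le\varepsilon)\le\varepsilon^{\varphi^2-o(1)}$.*

*Proof.* Let $0=T_0<T_1<\dots<T_N\le1$, where $T_1,\dots,T_N$ are the flips, and put $s_j=1-T_j$. Take $S=1$. The speed is a constant $v_j$ on the run beginning at $T_j$. Define

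$$m_j=(-1)^jA_{T_j}+s_jv_j,\qquad\rho_j=|m_j|.$$

Thus $\rho_j\le2$ is the value that $|A_1|$ would have without further flips.

Let $v_0=1$, so $\rho_0=1$. The two candidates for $v_1$ are $1$ and $2$. For $j\ge2$, the two candidates for $v_j$ are

$$\max\{1,v_{j-2}-g_j\}\quad\text{and}\quad\min\{2,v_{j-2}+g_j\},\qquad g_j=T_j-T_{j-1}.$$

In each case, select the candidate giving the larger $\rho_j$, breaking ties in a fixed way. The resulting speed satisfies the conditions of $\mathcal M_\nu$.

**A recursion for the errors.** We have $\rho_1\ge s_1/2$. For $j\ge2$, the candidates differ by at least $g_j$, so $\rho_j\ge s_jg_j/2$. Also,

$$m_j-m_{j-2}=-g_j(v_{j-1}+v_{j-2})+s_j(v_j-v_{j-2}).$$

Hence $\rho_{j-2}\le\rho_j+5g_j\le11\rho_j/s_j$.

Suppose $|A_1|\le\varepsilon$, with $\varepsilon$ small. Since $\rho_N=|A_1|$, there is a first index $K$ with $\rho_K<2\varepsilon$, and $1\le K\le N$. For $1\le j\le K$, we have $|(-1)^{j-1}A_1-m_{j-1}|\le4s_j$, and therefore $s_j\ge\rho_{j-1}/8$. It follows that

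$$\rho_1\ge1/16,\qquad\rho_j\ge\rho_{j-1}\rho_{j-2}/88\quad(2\le j\le K).$$

The positive numbers $b_j=\log(88/\rho_j)$ thus satisfy $b_0<5$, $b_1<8$, and $b_j\le b_{j-1}+b_{j-2}$ for $2\le j\le K$.

Put $\Sigma_k=b_0+\dots+b_k$. We claim that

$$\Sigma_k\ge\varphi^2b_k-21\qquad(k\le K).$$

This holds for $k\le1$, because $8\varphi^2<21$. For $k\ge2$, summing the recursion and applying the induction hypothesis give, respectively,

$$\Sigma_{k-2}\ge b_k-b_1\ge b_k-21,\qquad\Sigma_{k-2}\ge\varphi^2(b_k-b_{k-1})-21.$$

Average these inequalities with weights $\varphi^{-1}$ and $\varphi^{-2}$, and add $b_{k-1}+b_k$. This proves the claim. Consequently, $|A_1|\le\varepsilon$ implies

$$b_1+\dots+b_K\ge\varphi^2\log(1/\varepsilon)-26. \tag{13}$$

**Probability of (13).** Condition on $T_1,\dots,T_{j-1}$. As a function of $T_j$, the term $(-1)^jA_{T_j}$ has slope at most $-1$. For either candidate, $s_jv_j$ has slope at most $-1+1=0$. Each candidate value of $m_j$ therefore has slope at most $-1$.

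The event $\rho_j\le r$ requires both candidate values to lie in $[-r,r]$, and the conditional density of $T_j$ is at most one. Hence

$$P(N\ge j,\ \rho_j\le r\mid T_1,\dots,T_{j-1})\le2r.$$

For each $c\in(0,1)$, the conditional mean of $e^{cb_j}\mathbf 1\{N\ge j\}$ is thus bounded by a constant $C_c\ge1$. Iterating this bound and applying Markov's inequality to (13), we obtain for every $k_0$

$$P(|A_1|\le\varepsilon)\le P(N>k_0)+k_0\,C_c^{k_0}\,e^{26}\,\varepsilon^{c\varphi^2}.$$

Take $k_0=\lceil3\log\frac1\varepsilon/\log\log\frac1\varepsilon\rceil$. Then $P(N>k_0)\le1/k_0!=\varepsilon^{3-o(1)}$ and $k_0C_c^{k_0}=\varepsilon^{-o(1)}$. Since $\varphi^2<3$ and $c<1$ is arbitrary, the lemma follows. ∎

### D.3 Proof of Theorem 12

Take the weight of Lemma 15, and let $\hat\mu$ be the sample mean of $wY$. By (1), $\mu=E[w\Gamma(0,U)]$. The bias is therefore at most $(20\varepsilon)^\nu$. For small $\varepsilon$, (1) also gives $E(wY^2)\le6$, so the variance is at most

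$$6C\big(\log\tfrac1\varepsilon\big)^C\varepsilon^{-\varphi^2}/n.$$

The choice $\varepsilon=n^{-1/(2\nu+\varphi^2)}$ proves the upper bound.

For the lower bound, use the treatment process of Lemma 16 and a standard Gaussian $U$. Compare

$$\Gamma(\alpha,u)=u\qquad\text{with}\qquad\Gamma(\alpha,u)=u+(\varepsilon-|\alpha|)_+^\nu.$$

Both models belong to $\mathcal M_\nu$, and their values of $\mu$ differ by $\varepsilon^\nu$. The Kullback–Leibler divergence between the two samples is at most $n\varepsilon^{2\nu}P(|A_1|\le\varepsilon)/2$.

For any $\eta>0$, take $\varepsilon=n^{-1/(2\nu+\varphi^2)-\eta}$. By Lemma 16, the divergence tends to zero, and so does the total variation distance. Le Cam's two-point bound (Tsybakov, 2009) states that the larger of the two risks is at least $\varepsilon^\nu(1-\mathrm{TV})/4$. Since $\eta$ is arbitrary, this proves the lower bound. ∎
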